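# Generalised zero-error communication via quantum channels, Sylvester's inertia and the projective rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Lovász function of a non-commutative graph $S$ compares the two extreme eigenvalues of Hermitian matrices over $S^\perp$. We ask what is measured if one counts the positive and negative eigenvalues instead, by $\iota(S)=1+\sup n_+/n_-$. The answer is the generalised entanglement-assisted communication of Duan, Severini and Winter, in which the entanglement is finite-dimensional and the encodings need not preserve the trace. Its zero-error capacity is exactly the regularisation of $\log\iota$.

We then determine the supremum of the factors by which tensoring with $S$ can increase $\iota$ of another non-commutative graph. It is multiplicative in $S$, and for a classical graph it is the projective rank of the complement.

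These results give the generalised capacity of every cycle and of every non-commutative graph of codimension one. For the pentagon it is $\log\frac52$, above the Lovász bound. In codimension one it is unbounded, which refutes a bound suggested by Duan, Severini and Winter and separates it arbitrarily far from the ordinary entanglement-assisted capacity. Neither of our two single-letter bounds is tight in general. For the upper bound, our proof of this uses MIP\*=RE.

## I. Non-commutative graphs, eigenvalues and congruence

All Hilbert spaces are finite-dimensional, except in the proof of Proposition 16. We write $|A|$ for the dimension of $A$, and logarithms are binary.

Duan, Severini and Winter [1] describe zero-error communication through a channel with Kraus operators $E_j$ by the space $S=\operatorname{span}\{E_j^\dagger E_k\}$. The subspaces $S<\mathcal L(A)$ that arise, called *non-commutative graphs*, are those with $\mathbb 1\in S=S^\dagger$. Parallel use of channels corresponds to the tensor product. For $S<\mathcal L(A)$ and $S'<\mathcal L(H)$, the Hilbert–Schmidt complements satisfy
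$$(S\otimes S')^\perp=S^\perp\otimes\mathcal L(H)+\mathcal L(A)\otimes S'^\perp. \tag{1}$$
A classical confusability graph $G$ is identified with $\operatorname{span}\{|x\rangle\langle y|:x=y\text{ or }x\sim y\}$. Thus the diagonal $k\times k$ matrices $D_k$ describe a noiseless channel with $k$ symbols. The graph $S=\mathcal L(A)$ is called *complete*.

A *generalised entanglement-assisted independent set* of size $N$ consists of a state $\rho$ on some $A\otimes R$ and invertible operators $W_1,\dots,W_N$, such that $W_m\rho W_{m'}^\dagger\in S^\perp\otimes\mathcal L(R)$ for $m\ne m'$ [1, Sec. III]. The largest size is $\widehat\alpha(S)$. With unitary $W_m$ one obtains the ordinary entanglement-assisted independence number $\widetilde\alpha(S)$. The extra freedom is that the sender's encoding may fail, provided that there is no state on which it is certain to fail. The capacities are
$$C_{0E}(S)=\lim_n\tfrac1n\log\widetilde\alpha(S^{\otimes n}),\qquad \widehat C_{0E}(S)=\lim_n\tfrac1n\log\widehat\alpha(S^{\otimes n}).$$

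By a *matrix over* $S^\perp$ we mean an element of $S^\perp\otimes\mathcal L(R)$ for some $R$. The main result of [1] is $C_{0E}\le\log\widetilde\vartheta$, where $\widetilde\vartheta$ extends Lovász' function $\vartheta$ [2]. The classical case was found independently by Beigi [3]. Rescaling puts the definition of $\widetilde\vartheta$ in the form of Hoffman's ratio [4],
$$\widetilde\vartheta(S)=1+\sup_T\frac{\lambda_{\max}(T)}{|\lambda_{\min}(T)|}, \tag{2}$$
where $T$ ranges over the nonzero Hermitian matrices over $S^\perp$.

Much has since been learnt about $C_{0E}$. The bound is not tight for quantum channels, as shown by Wang and Duan [5], nor for classical ones, as shown recently by Li [6]. The capacity has a dual description by an asymptotic spectrum [7], and continuous families of bounds are known for classical graphs [6, 8].

We know of no later work on $\widehat\alpha$. It is shown in [1] that $\widehat\alpha(S)\le1+\dim S^\perp$, and three questions are left there:

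- Is $\widehat C_{0E}(S)\le\log(1+\dim S^\perp)$?
- Do $\widehat C_{0E}$ and $C_{0E}$ coincide?
- How are $\widehat\alpha$ and $\widetilde\vartheta$ related?

Our starting point is the observation in [1] that $\widehat\alpha$ is invariant under congruence, $S\mapsto WSW^\dagger$. The ratio in eq. (2) is not. By Sylvester's law, all that congruence preserves of a Hermitian operator on a given space are the numbers $n_\pm$ of its positive and negative eigenvalues. So we ask: *what does eq. (2) measure if the extreme eigenvalues are replaced by $n_+$ and $n_-$?*

For a weighted adjacency matrix, $1+n_+/n_-$ is a known quantity. Elphick and Wocjan showed that it bounds the chromatic number from below [9], and also the projective rank when the matrix is non-singular [10]. Ganesan [11] extended the chromatic bound to quantum graphs. In these works the ratio is an obstruction to colouring. Here we construct codes from it.

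Section II introduces the inertial function, and section III proves that its regularisation gives $\widehat C_{0E}$. Section IV identifies its dual, which is a multiplicative upper bound. In section V we compute capacities and answer the three questions. Section VI shows that both single-letter bounds can be strict.

## II. An inertial Lovász function

**Definition 1.** The *inertial number* of a non-commutative graph $S$ is
$$\iota(S):=1+\sup_T\frac{n_+(T)}{n_-(T)},$$
where $T$ ranges over the nonzero Hermitian matrices over $S^\perp$. For complete $S$ we put $\iota(S)=1$.

Every such $T$ is traceless, so $n_-(T)\geq1$. We write $T=T_+-T_-$ for the decomposition into positive and negative parts.

For positive semidefinite $\rho,\sigma$ on $A\otimes R$, write $\rho\equiv_S\sigma$ if $\rho-\sigma\in S^\perp\otimes\mathcal L(R)$. Since $S$ is the space of operators measurable by the channel environment [1, Lemma 1], this says that the environment and $R$ together cannot tell $\rho$ from $\sigma$. The inertial number records how different the ranks of two such states can be.

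**Lemma 2.** *$\iota(S)$ is the least number $t$ such that*
$$\operatorname{rank}\rho\le t\operatorname{rank}\sigma\quad\text{whenever }\rho\equiv_S\sigma. \tag{3}$$
*In particular $\iota(S)\le|A|^2$.*

**Proof.** If $T$ is a Hermitian matrix over $S^\perp$, then $T_++T_-\equiv_S2T_-$, and the two ranks are $n_++n_-$ and $n_-$. Also $\rho\equiv_S\rho$. Hence any $t$ satisfying (3) is at least $\iota(S)$.

If $\rho\equiv_S\sigma$, both have the same marginal $\omega$ on $R$, and
$$\operatorname{rank}\rho\le|A|\operatorname{rank}\omega\le|A|^2\operatorname{rank}\sigma.$$
So $\iota(S)\le|A|^2$. Moreover $T=\rho-\sigma$ satisfies $\rho\le\sigma+T_+$ and $n_-(T)\le\operatorname{rank}\sigma$. Therefore
$$\operatorname{rank}\rho\le\operatorname{rank}\sigma+n_+(T)\le\operatorname{rank}\sigma+(\iota(S)-1)\,n_-(T)\le\iota(S)\operatorname{rank}\sigma.\qquad\square$$

For a classical graph and trivial $R$, this is a positive semidefinite completion problem, related to the weak maximum likelihood threshold of statistics [12].

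**Lemma 3.** *For non-commutative graphs $S_1<\mathcal L(A_1)$ and $S_2<\mathcal L(A_2)$,*
$$\iota(S_1\otimes S_2)\ge\iota(S_1)\iota(S_2),\qquad\iota(S_1\oplus S_2)=\iota(S_1)+\iota(S_2).$$
*In particular $\iota(S\otimes D_k)=k\,\iota(S)$.*

**Proof.** Let $\rho_i\equiv_{S_i}\sigma_i$ be nonzero. By eq. (1),
$$\rho_1\otimes\rho_2-\sigma_1\otimes\sigma_2=(\rho_1-\sigma_1)\otimes\rho_2+\sigma_1\otimes(\rho_2-\sigma_2)$$
is a matrix over $(S_1\otimes S_2)^\perp$. Lemma 2 gives the first claim.

By tensoring with identity matrices and padding with zeros, we may assume that both pairs use the same $R$ and that $\sigma_1,\sigma_2$ have the same rank $s$. Write $\sigma_i=X_iX_i^\dagger$ with $X_i:\mathbb C^s\to A_i\otimes R$, and let $X$ be the column with blocks $X_1,X_2$. Then $\rho_1\oplus\rho_2\equiv_{S_1\oplus S_2}XX^\dagger$, and the latter has rank $s$. This proves superadditivity.

Conversely, if $\rho\equiv_{S_1\oplus S_2}\sigma$, the diagonal blocks satisfy $\rho_{ii}\equiv_{S_i}\sigma_{ii}$. Hence
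$$\operatorname{rank}\rho\le\operatorname{rank}\rho_{11}+\operatorname{rank}\rho_{22}\le(\iota(S_1)+\iota(S_2))\operatorname{rank}\sigma.\qquad\square$$

## III. Generalised codes from Hermitian operators

It is convenient to describe a generalised independent set by *injective* linear maps $F_1,\dots,F_N:B\to A\otimes R$, with $B\neq0$, such that
$$F_mF_{m'}^\dagger\in S^\perp\otimes\mathcal L(R)\qquad(m\ne m'). \tag{4}$$
Given $\rho$ and the $W_m$, take $F_m=W_m\sqrt\rho$ on the support of $\rho$. Conversely, injective maps with a common domain can be written $F_m=W_mF_1$ with $W_m$ invertible, and we take $\rho$ proportional to $F_1F_1^\dagger$.

**Lemma 4.** *For every non-commutative graph, $\widehat\alpha(S)\le\iota(S)$.*

**Proof.** By eq. (4),
$$\sum_mF_mF_m^\dagger\otimes|m\rangle\langle m|\ \equiv_S\ \sum_{m,m'}F_mF_{m'}^\dagger\otimes|m\rangle\langle m'|.$$
The left side has rank $N|B|$ and the right side has rank $|B|$. Apply Lemma 2. $\square$

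This parallels the bound $\widetilde\alpha\le\widetilde\vartheta$, but unlike that bound it has a converse. A single operator $T$ yields arbitrarily many maps obeying eq. (4), which may fail to be injective. A second channel repairs this, by letting us stack several rotated copies of each map.

**Theorem 5.** *Let $S<\mathcal L(A)$ and $S'<\mathcal L(H)$ be non-commutative graphs, and let $k$ be an integer with $1\le k\le\widehat\alpha(S')$. Let $T$ be a nonzero Hermitian matrix over $S^\perp$, and put $t=1+n_+(T)/n_-(T)$. Then*
$$\widehat\alpha(S\otimes S')\ge\lfloor(k-1)t\rfloor+2.$$

We first draw the consequence that answers our question.

**Corollary 6.** *For every non-commutative graph $S$ and every $k\geq1$,*
$$(k-1)\,\iota(S)+1\le\widehat\alpha(S\otimes D_k)\le k\,\iota(S). \tag{5}$$
*If $S$ is not complete, then for every $n\geq1$,*
$$\widehat\alpha(S^{\otimes n})\le\iota(S^{\otimes n})<\widehat\alpha(S^{\otimes(n+1)}). \tag{6}$$
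*Consequently, for every $S$,*
$$\widehat C_{0E}(S)=\lim_n\tfrac1n\log\iota(S^{\otimes n})=\sup_n\tfrac1n\log\iota(S^{\otimes n}). \tag{7}$$

Indeed, the upper bounds on $\widehat\alpha$ come from Lemmas 3 and 4. For complete $S$, eqs. (5) and (7) are then immediate. Otherwise, taking the supremum over $T$ in the theorem gives
$$\widehat\alpha(S\otimes S')\ge(k-1)\iota(S)+1,$$
and $S'=D_k$ yields (5). The theorem with $S'=\mathbb C$ and $k=1$ shows that $\widehat\alpha(S)\geq2$. We may therefore apply the last inequality to the pair $S^{\otimes n},S$ with $k=2$, which yields (6). Eq. (7) follows from (6), supermultiplicativity and Fekete's lemma. $\square$

Thus $\iota(S)=\lim_k\widehat\alpha(S\otimes D_k)/k$ is exactly the factor by which one use of $S$ enlarges a large noiseless alphabet.

**Proof (of Theorem 5).** Let $T\in S^\perp\otimes\mathcal L(R)$, and write $T_\pm=X_\pm X_\pm^\dagger$ with injective $X_\pm:\mathbb C^{n_\pm}\to A\otimes R$. The two ranges are orthogonal.

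Put $N=\lfloor(k-1)t\rfloor+2$. Let $v_1,\dots,v_N\in\mathbb C^{N-1}$ be the vertices of a regular simplex centred at the origin, scaled so that $\langle v_m|v_{m'}\rangle=-1$ for $m\ne m'$. On
$$B=\mathbb C^{n_+}\oplus(\mathbb C^{n_-}\otimes\mathbb C^{N-1})$$
define the block rows
$$Y_m=\bigl[\,X_+\ \ \ X_-\otimes\langle v_m|\,\bigr]:B\to A\otimes R.$$
Each has rank $n_++n_-$, and
$$Y_mY_{m'}^\dagger=T_+-T_-=T\qquad(m\ne m').$$

The inequality $N\le(k-1)t+2$ is equivalent to
$$|B|=n_++(N-1)n_-\le k(n_++n_-).$$
So for each fixed $m$, suitable rotations of $k$ copies of $(\ker Y_m)^\perp$ span $B$. This means that the real-analytic function
$$(U_1,\dots,U_k)\mapsto\det\sum_iU_i^\dagger Y_m^\dagger Y_mU_i$$
is not identically zero on the connected manifold of $k$-tuples of unitaries on $B$. Its zero set thus has measure zero. We may therefore fix one tuple such that
$$\bigcap_i\ker(Y_mU_i)=0\quad\text{for every }m.$$

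Let $F'_1,\dots,F'_k:B'\to H\otimes R'$ be a generalised independent set of $S'$, and define
$$F_m=\sum_{i=1}^kY_mU_i\otimes F_i'\otimes|i\rangle:\ B\otimes B'\to A\otimes R\otimes H\otimes R'\otimes\mathbb C^k.$$
Since the $F'_i$ are injective, $\ker F_m=\bigl(\bigcap_i\ker Y_mU_i\bigr)\otimes B'=0$. For $m\ne m'$,
$$F_mF_{m'}^\dagger=\sum_{i,j}Y_mU_iU_j^\dagger Y_{m'}^\dagger\otimes F'_iF_j'^\dagger\otimes|i\rangle\langle j|.$$
When $i=j$, the first factor is $T$. When $i\ne j$, the second factor is a matrix over $S'^\perp$. By eq. (1), the sum is a matrix over $(S\otimes S')^\perp$. $\square$

## IV. Duality and the projective rank

Eq. (7) turns every Hermitian matrix over $S^\perp$ into an achievable rate. For upper bounds we need to know by how much one more factor $S$ can increase $\iota$.

For the classical independence number, the analogous question was answered by Rosenfeld and Hales [13]: the supremum of $\alpha(G\boxtimes G')/\alpha(G')$ over $G'$ is the fractional packing number of $G$. Further dualities of this kind are studied by Acín *et al.* [14].

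To compare $S\otimes S'$ with $S'$, we should like to erase the first summand of eq. (1). Call a nonzero completely positive map $\Psi:\mathcal L(A)\to\mathcal L(E)$ *admissible* for $S$ if $\Psi(S^\perp)=0$. The trace is admissible, and so is the complementary channel of any channel with graph $S$.

We write $\Psi(\rho)$ also for $(\Psi\otimes\mathrm{id})(\rho)$. Let $\Phi=\sum_{i,j}|ii\rangle\langle jj|$ on $A\otimes A'$, with $A'\simeq A$. Then $\nu(\Psi):=\operatorname{rank}\Psi(\Phi)$ is the least number of Kraus operators of $\Psi$, so that
$$\operatorname{rank}\Psi(\rho)\le\nu(\Psi)\operatorname{rank}\rho\qquad(\rho\geq0). \tag{8}$$
The next quantity measures how far admissibility forces this inequality from equality.

**Definition 7.** For a non-commutative graph $S<\mathcal L(A)$, define $\kappa(S)$ by
$$\frac1{\kappa(S)}:=\inf_\rho\ \sup_\Psi\ \frac{\operatorname{rank}\Psi(\rho)}{\nu(\Psi)\operatorname{rank}\rho}.$$
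Here $\rho$ ranges over the nonzero positive semidefinite operators on all spaces $A\otimes R$, and $\Psi$ over the admissible maps.

Eq. (8) and the choice $\Psi=\operatorname{Tr}$ show that $1\le\kappa(S)\le|A|^2$. The definition involves only one copy of $S$, although the dimensions of $R$ and $E$ are unbounded.

**Theorem 8.** *For every non-commutative graph $S$,*
$$\sup_{S'}\frac{\iota(S\otimes S')}{\iota(S')}=\kappa(S),$$
*where the supremum is over all non-commutative graphs $S'$.*

**Proof.** *Upper bound.* Let $t>\kappa(S)$, and let $\rho\equiv_{S\otimes S'}\sigma$ be nonzero. Regard the input of $S'$ as part of $R$, and choose an admissible $\Psi$ with
$$\nu(\Psi)\operatorname{rank}\rho\le t\operatorname{rank}\Psi(\rho).$$
By eq. (1), $\Psi(\rho)\equiv_{S'}\Psi(\sigma)$. Lemma 2 and eq. (8) give
$$\operatorname{rank}\Psi(\rho)\le\iota(S')\operatorname{rank}\Psi(\sigma)\le\iota(S')\,\nu(\Psi)\operatorname{rank}\sigma.$$
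Hence $\operatorname{rank}\rho\le t\,\iota(S')\operatorname{rank}\sigma$, and so $\iota(S\otimes S')\le t\,\iota(S')$.

*Lower bound.* Let $0<t<\kappa(S)$. There is $\rho\geq0$ on some $A\otimes R$, of rank $r\geq1$, such that
$$\operatorname{rank}\Psi(\rho)\le\frac rt\,\nu(\Psi) \tag{9}$$
for every admissible $\Psi$, and trivially also for $\Psi=0$.

We shall build $S'$ so that Hermitian matrices over $S'^\perp$ come from linear maps vanishing on $S^\perp$. Extra copies of $\Phi$ will penalise any failure of complete positivity.

Put $L=\lceil t|A||R|/r\rceil$, and let $M$ be a positive integer. The operator $\Omega=M\operatorname{Tr}_R\rho+L\mathbb 1_A$ is positive definite. Its purification
$$\phi=\bigl(\mathbb 1\otimes\sqrt{\Omega^\top}\bigr)\,\Phi\,\bigl(\mathbb 1\otimes\sqrt{\Omega^\top}\bigr)$$
has rank one. With $H=A'\oplus R^{\oplus M}\oplus A'^{\oplus L}$, define on $A\otimes H$
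$$Z=(-\phi)\oplus\rho^{\oplus M}\oplus\Phi^{\oplus L}.$$
Then $\operatorname{Tr}_HZ=0$. So the space
$$\mathcal W=\{\operatorname{Tr}_A[(s\otimes\mathbb 1)Z]:s\in S\}<\mathcal L(H)$$
consists of traceless operators, and it is closed under adjoints. Thus $S':=\mathcal W^\perp$ is a non-commutative graph. By construction $Z\in(S\otimes S')^\perp$. Counting its eigenvalues gives
$$\iota(S\otimes S')\ge1+L+Mr. \tag{10}$$

To bound $\iota(S')$, let $T\in\mathcal W\otimes\mathcal L(E)$ be Hermitian. For a Hermitian basis $s_\alpha$ of $S$, we can write
$$T=\sum_\alpha\operatorname{Tr}_A[(s_\alpha\otimes\mathbb 1)Z]\otimes C_\alpha$$
with Hermitian $C_\alpha$. The map $\Lambda(X)=\sum_\alpha\operatorname{Tr}(s_\alpha X)C_\alpha$ preserves Hermiticity and vanishes on $S^\perp$. Up to the order of tensor factors,
$$T=\Lambda(Z)=(-\Lambda(\phi))\oplus\Lambda(\rho)^{\oplus M}\oplus\Lambda(\Phi)^{\oplus L}.$$

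Let $\Lambda(\Phi)$ have $a$ positive and $b$ negative eigenvalues. The same then holds for $\Lambda(\phi)$, which is congruent to it. The spectral decomposition of $\Lambda(\Phi)$ gives
$$\Lambda(X)=\sum_{i=1}^aK_iXK_i^\dagger-\sum_{j=1}^bK'_jXK_j'^\dagger.$$
Let $Q$ project onto the orthogonal complement in $E$ of the ranges of all the $K'_j$. Its range has codimension at most $|A|b$.

The map $Q\Lambda(\cdot)Q$ is completely positive, vanishes on $S^\perp$, and has at most $a$ Kraus operators. By eq. (9), $Q\Lambda(\rho)Q$ has rank at most $ar/t$. This operator is the compression of $\Lambda(\rho)$ to a subspace of codimension at most $|A||R|b$. Hence
$$n_+(\Lambda(\rho))\le ar/t+|A||R|b.$$
Adding up the blocks of $T$, we obtain
$$n_-(T)\ge a+Lb,\qquad n_+(T)\le(L+Mr/t)\,a+(1+M|A||R|)\,b.$$
Our choice of $L$ ensures $1+M|A||R|\le(L+Mr/t)L$. Therefore $n_+(T)\le(L+Mr/t)\,n_-(T)$, which means
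$$\iota(S')\le1+L+Mr/t. \tag{11}$$
Since $L$ does not depend on $M$, the ratio of the right sides of (10) and (11) tends to $t$ as $M\to\infty$. $\square$

**Corollary 9.** *For all non-commutative graphs, $\kappa(S_1\otimes S_2)=\kappa(S_1)\kappa(S_2)$ and*
$$\log\iota(S)\le\widehat C_{0E}(S)\le\log\kappa(S). \tag{12}$$

**Proof.** Repeated use of Theorem 8 gives submultiplicativity, and also $\iota(S^{\otimes n})\le\kappa(S)^n$. With eq. (7), this proves (12).

For supermultiplicativity, take $0<t_i<\kappa(S_i)$ and $\rho_i$ of rank $r_i$ satisfying eq. (9). Let $\Psi$ be admissible for $S_1\otimes S_2$. The completely positive maps
$$\Psi_1(X)=\Psi(X\otimes\Phi_2),\qquad\Psi_2(X)=\Psi(\rho_1\otimes X)$$
vanish on $S_1^\perp$ and $S_2^\perp$, respectively. They satisfy $\nu(\Psi_1)=\nu(\Psi)$ and $\nu(\Psi_2)=\operatorname{rank}\Psi_1(\rho_1)$. Hence
$$\operatorname{rank}\Psi(\rho_1\otimes\rho_2)=\operatorname{rank}\Psi_2(\rho_2)\le\frac{r_2}{t_2}\operatorname{rank}\Psi_1(\rho_1)\le\frac{r_1r_2}{t_1t_2}\,\nu(\Psi).$$
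Thus $\kappa(S_1\otimes S_2)\ge t_1t_2$. $\square$

For classical graphs, $\kappa$ is a familiar parameter. The *projective rank* $\xi_f(\Gamma)$ of Mančinska and Roberson [15] is the infimum of $d/r$ over all assignments of rank-$r$ projectors on $\mathbb C^d$ to the vertices of $\Gamma$, with adjacent vertices receiving orthogonal projectors.

**Proposition 10.** *For a classical graph $G$ with complement $\overline G$, we have $\kappa(G)=\xi_f(\overline G)$.*

**Proof.** Given such rank-$r$ projectors $P_x$ for $\overline G$, put
$$\Pi=\sum_x|x\rangle\langle x|\otimes P_x,\qquad\Psi(X)=\Pi(X\otimes\mathbb 1_d)\Pi.$$
This map is admissible, and $\nu(\Psi)\le d$.

Any nonzero $\rho\geq0$ on $A\otimes R$ has a non-singular principal submatrix of order $\operatorname{rank}\rho$ in the product basis. If $Q$ is the corresponding coordinate projector, then $Q\rho Q\ge\varepsilon Q$ for some $\varepsilon>0$. Since $Q$ commutes with $\Pi$,
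$$Q\Psi(\rho)Q=\Psi(Q\rho Q)\ge\varepsilon\Psi(Q). \tag{13}$$
Now $\Psi(Q)$ is a direct sum of $\operatorname{rank}\rho$ of the projectors $P_x$. So $\operatorname{rank}\Psi(\rho)\ge r\operatorname{rank}\rho$, and $\kappa(G)\le d/r$.

Conversely, consider families of projectors on any $\mathbb C^d$ with the same orthogonality relations but arbitrary ranks. Let $\mathcal P$ be the closure of the set of their vectors $(\operatorname{rank}P_x/d)_x$. It is compact, and direct sums show that it is convex. Shrinking projectors to a common rank shows that
$$\max_{p\in\mathcal P}\min_xp_x=1/\xi_f(\overline G).$$
Let $0<t<\xi_f(\overline G)$. By the minimax theorem and rational approximation, there are integers $w_x\geq0$, not all zero, with $\sum_xw_xp_x\le\frac1t\sum_xw_x$ on $\mathcal P$. Take $R=\bigoplus_x\mathbb C^{w_x}$ and $\rho=\bigoplus_x|x\rangle\langle x|\otimes\mathbb 1_{w_x}$.

For admissible $\Psi$, factorising $\Psi(\Phi)$ gives $\Psi(|x\rangle\langle y|)=Z_x^\dagger Z_y$ with $Z_x:E\to\mathbb C^{\nu(\Psi)}$. The ranges of $Z_x$ and $Z_y$ are orthogonal whenever $x$ and $y$ are adjacent in $\overline G$. Therefore
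$$\operatorname{rank}\Psi(\rho)=\sum_xw_x\operatorname{rank}Z_x\le\frac{\nu(\Psi)}t\operatorname{rank}\rho,$$
and $\kappa(G)\ge t$. $\square$

Together with eq. (5) and Theorem 8, this gives the projective rank an operational meaning:
$$\xi_f(\overline G)=\sup_{S'}\ \lim_{k\to\infty}\frac{\widehat\alpha(G\otimes S'\otimes D_k)}{\widehat\alpha(S'\otimes D_k)}.$$

**Remark.** Comparing ranks after compression by $\Pi$ is the method of Wocjan and Elphick [10]. The principal submatrix in eq. (13) removes their non-singularity assumption, as they conjectured was possible. The multiplicativity of $\xi_f$ is due to Cubitt *et al.* [16, Thm. 27], and our proof of supermultiplicativity follows the pattern of theirs. Vrana [17] has shown that $\xi_f$ has uncountably many multiplicative extensions to non-commutative graphs. Noiseless side channels were used to activate no-signalling-assisted codes by Duan and Wang [18].

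## V. Applications and discussion

The capacity is determined whenever the two bounds in eq. (12) meet. We begin with the graphs of codimension one, which are proposed in [1] as a test case. They all have $\widehat\alpha(S)=2$.

**Theorem 11.** *Let $S=\Delta^\perp$, with $\Delta\neq0$ Hermitian and traceless. Let $p$ be the larger and $q$ the smaller of $n_+(\Delta)$ and $n_-(\Delta)$. Then*
$$\iota(S)=\kappa(S)=1+\frac pq,\qquad\widehat C_{0E}(S)=\log\Bigl(1+\frac pq\Bigr).$$

**Proof.** Changing the sign of $\Delta$ if necessary, we may assume $n_+(\Delta)=p$. The choice $T=\Delta$ gives $\iota(S)\ge1+p/q$.

For the upper bound, choose an invertible $W$ and orthonormal vectors $e_i,f_j$ such that
$$W\Delta W^\dagger=\Delta_0:=q\sum_{i\in\mathbb Z_p}|e_i\rangle\langle e_i|-p\sum_{j=1}^q|f_j\rangle\langle f_j|.$$
For $h\in\mathbb Z_p$, let $P_{h,\pm}$ project onto the span of $\ker\Delta_0$ and the $q$ vectors $\sqrt p\,e_{h+j}\pm\sqrt q\,f_j$. Then
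$$P_{h,\pm}\Delta_0P_{h,\pm}=0,\qquad\sum_{h,\pm}P_{h,\pm}\ge\frac{2pq}{p+q}\,\mathbb 1.$$
For the second relation, note that the cross terms cancel between the two signs. Each $e_i$ receives weight $2q\cdot\frac p{p+q}$, each $f_j$ receives $2p\cdot\frac q{p+q}$, and the kernel receives $2p$.

Hence $\Psi(X)=\bigoplus_{h,\pm}P_{h,\pm}WXW^\dagger P_{h,\pm}$ is admissible, with $\nu(\Psi)\le2p$. For $\rho\geq0$ on $A\otimes R$, let $Q$ be the support projector of $W\rho W^\dagger$. Then
$$\operatorname{rank}\Psi(\rho)=\sum_{h,\pm}\operatorname{rank}(P_{h,\pm}QP_{h,\pm})\ge\sum_{h,\pm}\operatorname{Tr}P_{h,\pm}Q\ge\frac{2pq}{p+q}\operatorname{rank}\rho.$$
So $\kappa(S)\le(p+q)/q$. $\square$

**Corollary 12.** *For every $d\geq2$ and $\varepsilon>0$, there is a non-commutative graph $S<\mathcal L(\mathbb C^d)$ with*
$$\dim S^\perp=1,\qquad C_{0E}(S)\le\log\widetilde\vartheta(S)\le\log(2+\varepsilon),\qquad\widehat C_{0E}(S)=\log d.$$

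**Proof.** Take $S=\Delta^\perp$ with $\Delta=\operatorname{diag}(1,\delta,\dots,\delta,-1-(d-2)\delta)$ and small $\delta>0$. Every Hermitian matrix over $S^\perp$ is unitarily equivalent to a direct sum of real multiples of $\Delta$. So eq. (2) gives $\widetilde\vartheta(S)=2+(d-2)\delta$. Theorem 11 applies with $p=d-1$ and $q=1$. $\square$

The first two questions of section I therefore have negative answers, with unbounded gaps. By eq. (6), two uses of the channel already show the effect. For small $\varepsilon$ we have $\widetilde\alpha(S\otimes S)\le\widetilde\vartheta(S)^2<5$, whereas $\widehat\alpha(S\otimes S)>d$.

The two capacities differ for classical channels as well. For integers $p\geq2q\geq2$, let $G_{p/q}$ be the graph on $\mathbb Z_p$ in which distinct vertices are adjacent when their cyclic distance is less than $q$. This family contains the cycles of length at least four ($q=2$) and the complements of the odd cycles ($p=2q+1$).

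**Theorem 13.** *For $p\geq2q\geq2$, we have $\iota(G_{p/q})=\kappa(G_{p/q})=p/q$, and so $\widehat C_{0E}(G_{p/q})=\log(p/q)$.*

**Proof.** Assign to $x$ the projector onto $\operatorname{span}\{|x\rangle,\dots,|x+q-1\rangle\}<\mathbb C^p$. Distinct non-adjacent vertices receive orthogonal projectors, so $\kappa\le p/q$.

For the lower bound, consider the real numbers
$$f(j)=(-1)^j\prod_{h=2q}^{p-1}\sin\frac{\pi(h+\frac12-j)}p,\qquad0\le j<p.$$
Each sine is a linear combination of $e^{\pm i\pi j/p}$. Expanding the product gives
$$f(j)=\sum_{l=q}^{p-q}c_l\,e^{2\pi ijl/p}$$
for some coefficients $c_l$. If $U$ is the cyclic shift, then $T=\sum_lc_lU^l$ lies in $G_{p/q}^\perp$. It is normal with the real eigenvalues $f(j)$, hence Hermitian.

None of the sines vanishes, and exactly $\max(j-2q,0)$ of them are negative. So $f(j)<0$ precisely for the odd $j<2q$. Thus $n_-(T)=q$ and $n_+(T)=p-q$. $\square$

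For the pentagon, the Lovász bound is attained without assistance [2], and we get
$$C_{0E}(C_5)=\log\sqrt5<\log\tfrac52=\widehat C_{0E}(C_5).$$
Three disjoint pentagons already exceed that bound in one shot. Theorem 5 and eq. (5) give $\widehat\alpha(C_5\otimes D_3)=7>3\sqrt5$.

As for the third question, the examples of Corollary 12 show that $\widehat\alpha$ is not bounded by any function of $\widetilde\vartheta$. On classical graphs, $\widehat\alpha/\vartheta$ is unbounded along the powers of $C_5$. We shall see next that $\vartheta/\widehat\alpha$ is unbounded there too.

## VI. A single-letter formula?

In all the examples so far, $\iota=\kappa$. We now show that each inequality in eq. (12) can be strict.

For the first, we adapt to matrix weights the scaling and fourth-moment argument that Kwan and Wigderson [19] used for the inertia bound on the independence number.

**Proposition 14.** *If $G$ is a classical graph whose complement contains no $4$-cycle, then $\iota(G)\le2^{7/3}<6$.*

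**Proof.** Let $T$ be a Hermitian matrix over $G^\perp$, of rank $n\geq1$. Replace it by a non-singular principal submatrix of order $n$, which has the same $n_\pm$ by interlacing. It acts on a space $\bigoplus_xR_x$, and its block $T_{xy}$ vanishes unless $xy$ is an edge of $\overline G$.

The Hermitian operators with this block pattern, this inertia and $|\det|=1$ form a nonempty closed set. Replace $T$ by one that minimises $\operatorname{Tr}T^2$. For every traceless Hermitian block-diagonal $X$, the curve $e^{sX}Te^{sX}$ stays in the set. Differentiating at $s=0$ gives $\operatorname{Tr}XT^2=0$. After multiplying $T$ by a positive scalar, we thus have $(T^2)_{xx}=\mathbb 1$ for all $x$.

Hence $\operatorname{Tr}T=0$ and $\operatorname{Tr}T^2=n$. Distinct vertices have at most one common neighbour in $\overline G$, so
$$\operatorname{Tr}T^4=\sum_{x,z}\|(T^2)_{xz}\|_2^2\le n+\sum_{x,y,z}\|T_{xy}T_{yz}\|_2^2=n+\sum_y\operatorname{Tr}\bigl[((T^2)_{yy})^2\bigr]=2n.$$
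Hölder's inequality $\operatorname{Tr}T^2\le(\operatorname{Tr}|T|)^{2/3}(\operatorname{Tr}T^4)^{1/3}$ now gives $\operatorname{Tr}|T|\ge n/\sqrt2$. A second application gives
$$2^{-3/2}n\le\tfrac12\operatorname{Tr}|T|=\operatorname{Tr}T_-\le n_-^{3/4}(2n)^{1/4}.$$
This says that $n/n_-\le2^{7/3}$. $\square$

**Corollary 15.** *There are classical graphs with $\iota(G)<6$ and with $\vartheta(G)$ and $\kappa(G)$ arbitrarily large. On non-commutative graphs, $\widehat C_{0E}-\log\iota$ is unbounded.*

**Proof.** Let $q$ be a prime power. Let $\overline G$ be the polarity graph, in which distinct points $x,y$ of the projective plane over $\mathbb F_q$ are joined when $x\cdot y=0$. It has no $4$-cycle.

With loops at the self-orthogonal points, its adjacency matrix has row sums $q+1$ and square $q\mathbb 1+J$, where $J$ is the all-ones matrix. Its eigenvalues are therefore $q+1$ and $\pm\sqrt q$. Deleting the loops lowers each eigenvalue by at most $1$, so eq. (2) gives
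$$\vartheta(G)\ge1+\frac q{\sqrt q+1}>\sqrt q.$$
Since $\vartheta(G)\le\xi_f(\overline G)$ for all graphs [15], the first claim follows from Propositions 10 and 14.

By Theorem 8, choose $S'$ with $\iota(G\otimes S')\ge\sqrt q\,\iota(S')$. Put $k=\lceil\iota(S')\rceil$ and $S=(G\otimes D_k)\oplus S'$. Lemma 3 gives $\iota(S)\le7k$ and
$$\iota(S\otimes S)\ge k\,\iota(G\otimes S')\ge\sqrt q\,k^2/2.$$
By eq. (7), $\widehat C_{0E}(S)-\log\iota(S)\ge\log(q^{1/4}/10)$. $\square$

For the second inequality we use a consequence of MIP\*=RE [20]: some synchronous game has a perfect commuting-operator strategy, while its finite-dimensional value is less than one. By the tracial description of synchronous strategies [21], this takes the following form.

*There are finite sets $I$ and $O$, a set $\mathcal F\subset(I\times O)^2$ and $\eta>0$ with two properties.*

1. *Some von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$ contains projections $e_u$, $u\in I\times O$, with $\sum_ae_{(i,a)}=\mathbb 1$ for each $i$ and $e_ue_v=0$ for all $(u,v)\in\mathcal F$.*
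2. *Any projectors $f_u$ on any $\mathbb C^d$ with $\sum_af_{(i,a)}=\mathbb 1$ for each $i$ satisfy $\sum_{(u,v)\in\mathcal F}\frac1d\operatorname{Tr}f_uf_v\ge\eta$.*

The graph below is a weighted variant of the game graph of [22].

**Proposition 16.** *There is a classical graph $G$ with $\widehat C_{0E}(G)<\log\kappa(G)$.*

**Proof.** Let $K$ be a large integer, and put $k_u=\lfloor K\tau(e_u)\rfloor$. The vertices of $G$ are the pairs $(u,j)$ with $1\le j\le k_u$. Distinct vertices $(u,j)$ and $(v,l)$ are adjacent in $\overline G$ if $u=v$ or $e_ue_v=0$. In $\mathcal M\,\overline\otimes\,L^\infty[0,1]$, with the product trace again denoted $\tau$, the projections
$$P_{(u,j)}=e_u\otimes1_{[(j-1)/k_u,\ j/k_u)}$$
have trace at least $1/K$. They are orthogonal along the edges of $\overline G$.

Define $\Psi(X)=\Pi(X\otimes\mathbb 1)\Pi$ from these projections, as in Proposition 10. Let $\operatorname{rk}$ denote the value of $\operatorname{Tr}\otimes\tau$ on the range projection of an operator. Like the matrix rank, it does not increase under multiplication and is monotone on positive operators. Together with eq. (13), this gives
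$$\tfrac1K\operatorname{rank}\rho\le\operatorname{rk}\Psi(\rho)\le\operatorname{rank}\rho\qquad(\rho\geq0).$$
Since $\rho\equiv_G\sigma$ implies $\Psi(\rho)=\Psi(\sigma)$, we get $\iota(G)\le K$. The same argument with tensor products of the projections gives $\iota(G^{\otimes n})\le K^n$. Hence $\widehat C_{0E}(G)\le\log K$.

Suppose that $\xi_f(\overline G)<K+1$, and take rank-$r$ projectors on $\mathbb C^d$ for $\overline G$ with $d/r<K+1$. Let $f_u$ be the sum of those assigned to the vertices $(u,j)$. Each $f_u$ is a projector, and $f_uf_v=0$ whenever $e_ue_v=0$.

For each $i$ we have $\sum_ak_{(i,a)}\ge K-|O|$. So the projector $\mathbb 1-\sum_af_{(i,a)}$ has normalised trace at most $\delta=(|O|+1)/(K+1)$. Add it to one of the $f_{(i,a)}$. The resulting projectors sum to $\mathbb 1$ for each $i$, and
$$\sum_{(u,v)\in\mathcal F}\tfrac1d\operatorname{Tr}f_uf_v\le2\delta|\mathcal F|.$$
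For large $K$ this contradicts property 2. Hence $\kappa(G)=\xi_f(\overline G)\ge K+1$. $\square$

So the regularisation in eq. (7) cannot simply be dropped, and we have no single-letter formula for $\widehat C_{0E}$ in general. The following questions remain open.

- The last proof bounds $\widehat C_{0E}(G)$ by the logarithm of the tracial rank [21] of $\overline G$. Is this bound always attained? We do not even know whether $\widehat C_{0E}(G)\ge\log\vartheta(G)$ for all classical graphs. The graphs of Corollary 15 are a natural test.
- When $S$ is classical, can the supremum in Theorem 8 be restricted to classical $S'$? Our construction does not give this.
- Is $\widehat C_{0E}$ additive under tensor products?
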